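\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{The Wavy Equator of Convex Bodies of Minimal Resistance
in a Medium of Positive Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Newton's problem in a medium with thermal motion, in the
class of all three-dimensional convex bodies of given length whose
shadow is the unit disc. The curve separating the front of the body
from its rear is usually assumed to be a circle. We show that this
assumption can exclude every minimizer. For thin bodies in slow
motion the problem is solved to second order in the length. The
limiting solutions are of three types, and in two of them the curve
is a periodic wave made of parabolic arcs. For long bodies, at any
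fixed speed, no minimizer has the unit disc as a cross section, and
the minimal resistance is asymptotically at most three quarters of
that of the best body of revolution.
\end{abstract}

\section{Introduction}

The search for the body of least resistance began with Newton's
\emph{Principia}. In Newton's model a convex body passes through a
cloud of particles at rest, which are reflected elastically and do
not interact with each other. He found the best body of revolution of
prescribed length and width.

Three centuries later it turned out that a minimizer exists among all
convex bodies with a circular base \cite{BFK}, and that it is not
symmetric \cite{BrFK}. Much work has been devoted to its shape; see
\cite{LP,LWZ} and the survey \cite{Bu}. In this problem the rear of
the body is never hit and may be taken flat. The optimal front
surface comes down to the boundary circle of the base \cite{P1}.

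When the particles have thermal motion, the rear is hit as well.
Plakhov and Torres \cite{PT1,PT2} solved the resulting problem for
convex axisymmetric bodies. They cut the body along its largest cross
section, optimize the two parts separately, and then divide the
available length between them. In three dimensions this gives either
one body resembling Newton's, or two such bodies with a common base.
Functionals involving the whole surface of a nonsymmetric convex body
were considered in \cite{BG,P2}, where existence and local structure
of minimizers are studied.

Here we ask whether the optimal body can be cut in two in this way.
We prescribe the length and the circular \emph{shadow} of the body,
that is, its projection along the direction of motion. For bodies of
revolution this is the same as prescribing the largest cross section.
A general convex body, however, touches the circumscribed cylinder
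along a space curve, which we call the \emph{equator}. If the equator
is not flat, the front and the rear overlap in height, and part of
the length is used by both of them.

We prove that minimizers do take advantage of this, at both ends of
the range of lengths. For thin, slowly moving bodies we find the
limiting shape of the equator of every minimizer. The waves that
appear are an effect of temperature: they need a rear surface, and
to the order considered no body with a flat equator, symmetric or
not, improves on the bodies of revolution. For long bodies we exhibit
a body with a saddle-shaped equator that is better than every convex
body with a flat one.

In section~\ref{sec:2} the problem is stated and an auxiliary problem
of optimal control is solved. Thin bodies are treated in
section~\ref{sec:3} (theorem~\ref{thin}), and long bodies in
section~\ref{sec:4} (theorem~\ref{long}). In section~\ref{sec:5} the
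constants are evaluated for an ideal gas.

\section{Resistance of a Body with a Free Equator}
\label{sec:2}

In the frame of the body, let the velocities of the particles have
density $\sigma(|v+Ve_3|)$, where $V>0$ and $e_3$ points upwards. We
assume only that $\sigma\ge0$ and
$0<\int_{\mathbb R^3}(1+|v|^2)\,\sigma(|v|)\,dv<\infty$.
With the normalization of \cite{PT1}, the pressure at a boundary point
with outer unit normal $n=(n',n_3)$ is $-P(Vn_3)\,n$, where
$$
P(x)=\int_{\mathbb R^3}(x+v_1)_+^2\,\sigma(|v|)\,dv .
$$
The function $P$ is non-decreasing and of class $C^2$, and
$$
P'(0)=m_1:=\int|v_1|\,\sigma(|v|)\,dv>0,\qquad
P''(0)=m_0:=\int\sigma(|v|)\,dv .
$$

Let $D$ be the closed unit disc. Denote by $\K(h)$ the class of compact
convex sets $B\subset D\times[0,h]$ whose vertical projection is $D$.
Such a set lies between the graphs of a convex function $u_-$ and a
concave function $u_+$. Its resistance is
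\begin{equation}\label{R}
R(B)=\int_{\partial B}n_3\,P(Vn_3)\,dS
=\int_D\bigl(p_+(|\nabla u_+|)+p_-(|\nabla u_-|)\bigr)\,dx,
\end{equation}
where
$$
p_\pm(s)=\pm\Bigl(P\bigl(\pm V/\sqrt{1+s^2}\bigr)-P(0)\Bigr)>0 .
$$
(If $B$ is planar, both of its sides are counted.) A bounded sequence
of concave functions has a subsequence converging locally uniformly in
the open disc, with gradients converging almost everywhere. Hence, as
in \cite{BFK}, $R$ attains its minimum on $\K(h)$. We denote this
minimum by $\mathrm R(V,h)$.

An \emph{equator} of $B$ is a $2\pi$-periodic Borel function $z$ with
values in $[0,1]$ such that $(\cos\theta,\sin\theta,hz(\theta))\in B$
for all $\theta$. Every $B\in\K(h)$ has one. We say that $B$ has a
\emph{flat equator} if $z$ can be taken constant, that is, if $D$ is a
horizontal section of $B$. The minimal resistances of bodies with a
flat equator and of bodies of revolution are denoted by
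$\mathrm R^{\rm flat}$ and $\mathrm R^{\rm rev}$. Thus
$$
\mathrm R(V,h)\le \mathrm R^{\rm flat}(V,h)\le \mathrm R^{\rm rev}(V,h),
$$
and the last quantity is the one found in \cite{PT2}.

For $0\le t\le1$ let $B_t\subset D$ be the section of $B$ at height
$ht$, and let $\ell(t)\le2\pi$ be its perimeter, with $\ell(t)=0$ if
$B_t$ is empty. By the coarea formula,
\begin{equation}\label{coarea}
\int_{\partial B}f(n)\,|n'|\,dS
=h\int_0^1\!\!\int_{\partial B_t}f(n)\,d\ell\,dt;
\qquad\text{in particular,}\quad \int_{\partial B}|n'|\,dS\le2\pi h .
\end{equation}

The equator of a thin body will be governed by the following problem,
with a parameter $\kappa\ge0$: minimize the mean value over the real
line of
\begin{equation}\label{control}
z^2+(2\kappa-1)z-\tfrac12z'^2,\qquad\text{subject to}\quad
0\le z\le1,\quad |z''|\le1 .
\end{equation}
For $A>0$, the \emph{wave} with centre $c$ and height $A$ is the
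function of period $4\sqrt A$ defined by
$$
z(x)=c+\tfrac12(A-x^2)\quad\text{for }|x|\le\sqrt A,\qquad
z(x+2\sqrt A)=2c-z(x).
$$
This is the parabolic spline known from the Landau--Kolmogorov
inequality. For $A=0$ the wave is the constant $c$. On a wave, the mean
value of (\ref{control}) equals
$$
F(c,A)=c^2+(2\kappa-1)c+\tfrac2{15}A^2-\tfrac16A .
$$
The function $F$ is strictly convex, so it has a unique minimum point
$(c_\kappa,A_\kappa)$ in the triangle $0\le A/2\le c\le1-A/2$. Denoting
the minimal value by $-\Lambda(\kappa)$, one finds
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
 & A_\kappa & c_\kappa & \Lambda(\kappa)\\ \hline
\kappa\ge\frac23 & 0 & 0 & 0\\
\frac3{16}\le\kappa\le\frac23 & \frac{30}{23}\left(\frac23-\kappa\right)
 & \frac12A_\kappa & \frac{15}{23}\left(\frac23-\kappa\right)^2\\
0\le\kappa\le\frac3{16} & \frac58 & \frac12-\kappa
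 & \left(\frac12-\kappa\right)^2+\frac5{96}
\end{array}
\end{equation}
Indeed, the last line is the free minimum of $F$. For $\kappa\ge3/16$
the minimum lies on the side $c=A/2$, where
$F=\frac{23}{60}A^2+(\kappa-\frac23)A$. The minimum over constants is
$-(\frac12-\kappa)_+^2$, so by uniqueness
\begin{equation}\label{gap}
\Lambda(\kappa)>(\tfrac12-\kappa)_+^2\qquad\text{for }0\le\kappa<\tfrac23 .
\end{equation}
Let $z_\kappa$ be the wave with parameters $(c_\kappa,A_\kappa)$. A
random function on $\mathbb R$ is called stationary if its law is
invariant under translations.

\begin{lemma}\label{lcontrol}
Let $z$ be a stationary random function with $0\le z\le1$ and
$|z''|\le1$. Then
$$
\E\bigl[z^2+(2\kappa-1)z-\tfrac12z'^2\bigr]\ge-\Lambda(\kappa).
$$
In the case of equality, $z$ is almost surely a translate of $z_\kappa$.
\end{lemma}

\begin{proof}
Put $W(s)=F(s,0)+\Lambda(\kappa)$, so that $W\ge0$ on $[0,1]$. Call the
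components of $\{z'\ne0\}$ arcs. Almost surely all arcs are bounded.
Indeed, the event that $z$ is monotone near $+\infty$ is invariant
under translations. On this event $z(x+s)-z(x)\to0$ as $x\to+\infty$,
while the law of this difference does not depend on $x$; hence $z$ is
constant. The same applies at $-\infty$.

On an arc $I$ the function $z$ runs monotonically through an interval
$(c-A/2,c+A/2)$. Regard $y=|z'|$ as a function of $s=z$. It vanishes
at both ends and $|d(y^2)/ds|\le2$, so
$y\le\bar y:=\sqrt{A-2|s-c|}\le1$. Therefore
\begin{multline*}
\int_I\bigl(W(z)-\tfrac12z'^2\bigr)dx=\int\Bigl(\frac Wy-\frac y2\Bigr)ds\\
\ge\int\Bigl(\frac W{\bar y}-\frac{\bar y}2\Bigr)ds
=2\sqrt A\,\bigl(F(c,A)+\Lambda(\kappa)\bigr)\ge0 .
\end{multline*}
The integral vanishes only if $z|_I$ is a monotone half-period of a
translate of $z_\kappa$. Over a part of an arc the integral is at
least $-1/2$. Consequently
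$$
\int_{-N}^N\bigl(W(z)-\tfrac12z'^2\bigr)dx\ge S_N-1,
$$
where $S_N\ge0$ is the contribution of the arcs contained in $[-N,N]$
and of the set $\{z'=0\}\cap[-N,N]$. Taking expectations and letting
$N\to\infty$ proves the inequality.

In the case of equality, $\E S_N\le1$ for all $N$. By stationarity
$\E S_{kN}\ge k\,\E S_N$ for all positive integers $k$, so $S_N=0$
almost surely. If $A_\kappa=0$, there are no arcs and $W(z)=0$, whence
$z=0$. If $A_\kappa>0$, then $W>0$ on $[0,1]$, and $\{z'=0\}$ has
measure zero. The arcs, all of them half-periods of $z_\kappa$, then
follow one another without gaps.
\end{proof}

\section{Solution of the Problem for Thin Bodies}
\label{sec:3}

Let $a=\sqrt{(1+\sqrt5)/2}$, so that $a^4=a^2+1$. This is the optimal
slope in slow motion found in \cite{PT1}. Throughout this section
\begin{equation}\label{regime}
h\to0,\qquad \hat\kappa:=\frac{a^3m_0}{2m_1}\,\frac Vh\to\kappa\in[0,\infty),
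\qquad \delta:=\frac ha .
\end{equation}
The resistance of a horizontal disc is $R_0=\pi(P(V)-P(-V))$. For
$B\in\K(h)$,
$$
R(B)-R_0=\int_{\partial B}n_3\bigl(P(Vn_3)-P(V\operatorname{sgn}n_3)\bigr)dS .
$$
Since $P'(x)=m_1+m_0x+o(x)$ and $1-|n_3|\le|n'|$, the integrand equals
$$
-\bigl(m_1V\,G(n)+\tfrac12m_0V^2\,n_3|n'|+o(V^2)\bigr)\,|n'|,\qquad
G(n)=|n_3|\sqrt{\frac{1-|n_3|}{1+|n_3|}} .
$$
The maximum of $G$ is $a^{-5}$. It is attained only when
$|n_3|=a^{-2}$, that is, when $|n_3|/|n'|=1/a$, and then
$|n_3||n'|=a^{-3}$. Using (\ref{coarea}) one obtains, uniformly in $B$,
\begin{equation}\label{expansion}
R(B)=R_0-\frac{2\pi m_1Vh}{a^5}\bigl(1-\delta J(B)+o(\delta)\bigr),
\end{equation}
where $J=J_1+J_2+J_3$ and
\begin{gather*}
J_1=\frac1{2\pi\delta}\int_0^1(2\pi-\ell(t))\,dt,\qquad
J_2=\frac1{2\pi\delta}\int_0^1\!\!\int_{\partial B_t}(1-a^5G)\,d\ell\,dt,\\
J_3=-\frac{\hat\kappa a^3}{2\pi}\int_0^1\!\!\int_{\partial B_t}n_3|n'|\,d\ell\,dt .
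\end{gather*}
Here $J_1,J_2\ge0$, and $J_3$ is bounded. The term $J_2$ fixes the
slope of the lateral surface, $J_3$ favours the front over the rear,
and $J_1$ favours sections with a long boundary. A gain from angular
oscillation is also what breaks the symmetry in \cite{BrFK}.

To pass to the limit we magnify the body near a random point of its
equator. This way of describing fine oscillations follows Alberti and
M\"uller \cite{AM}.

\begin{lemma}\label{llower}
Assume (\ref{regime}) along a sequence $(V_j,h_j)$. Let $B_j\in\K(h_j)$
have equators $z_j$, and let $J(B_j)$ be bounded. After passing to a
subsequence, there are uniformly distributed random angles $\theta_j$
and a stationary random function $z$, with $0\le z\le1$ and
$|z''|\le1$, such that almost surely
$z_j(\theta_j+\sqrt{\delta_j}\,x)\to z(x)$ locally uniformly, and
$$
\liminf J(B_j)\ge\tfrac12-\kappa
+\E\bigl[z^2+(2\kappa-1)z-\tfrac12z'^2\bigr].
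$$
\end{lemma}

\begin{proof}
Both $J_1$ and $J_2$ are bounded. We often omit the index $j$.

(a) \emph{Compactness.} The perimeter $\ell(t)$ is concave on the
interval where $B_t\ne\emptyset$. Hence, for each $t$, one has
$\ell\le\ell(t)$ on all of $[0,t]$ or on all of $[t,1]$, and so
$$
2\pi-\ell(t)\le C\delta/\min(t,1-t).
$$
The support function $H(\theta,t)$ of $B_t\subset D$ satisfies
$H^2+H_\theta^2\le1$ and $\int H\,d\theta=\ell(t)$. Therefore
\begin{equation}\label{area}
\pi-|B_t|=\pi-\frac12\int(H^2-H_\theta^2)\,d\theta
\le\int(1-H^2)\,d\theta\le2(2\pi-\ell(t)).
\end{equation}
It follows that $B_t\to D$ uniformly for
$\sqrt\delta\le t\le1-\sqrt\delta$. For these $t$ the radial function
$r(\theta,t)$ of $B_t$ is defined, and by convexity $r\to1$ and
$r_\theta\to0$ uniformly.

Let $\theta_j$ be uniformly distributed on the circle. Define
$g_j\ge0$ by
$$
\frac1{r(\theta_j+\sqrt\delta\,x,\,t)}=1+\delta g_j(x,t),
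$$
and extend it continuously to $\mathbb R\times(0,1)$, independently of
$t$ on each of the two remaining strips. Since $1/r-1\le1-r^2$ for $r$
near $1$, (\ref{area}) gives $\E g_j(x,t)\le C/\min(t,1-t)$.

On the main strip $r$ is concave in $t$, so $g_j$ is convex in $t$.
Convexity of $B_t$ means $(1/r)_{\theta\theta}+1/r\ge0$, so
$\partial_x^2g_j\ge-1-o(1)$ in the sense of distributions. Thus
$g_j+x^2$ is non-negative and convex in each variable separately. The
supremum and the Lipschitz constant of such a function on a rectangle
are bounded in terms of its integral over a larger rectangle. Hence
the laws of $g_j$ are tight for locally uniform convergence.

Apply the theorems of Prokhorov and Skorokhod to the pairs
$(\theta_j,g_j)$. We may then assume that almost surely $g_j\to g$
locally uniformly on $\mathbb R\times(0,1)$. The limit is non-negative,
stationary in $x$ and convex in $t$, and $g_{xx}\ge-1$.

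(b) \emph{Form of the limit.} On the main strip,
\begin{equation}\label{slope}
\frac{n_3}{|n'|}=-\frac{r_t}{h\sqrt{1+r_\theta^2/r^2}}
=(1+o(1))\,\frac{\partial_tg_j}a,\qquad d\ell=(1+o(1))\,d\theta .
\end{equation}
The bound on $J_2$ therefore implies that $|\partial_tg_j|\to1$ in
measure on the product of the probability space with any compact
rectangle. By convexity $\partial_tg_j\to g_t$ almost everywhere.
Hence almost surely $|g_t|=1$ almost everywhere, and
$$
g(x,t)=|t-z(x)|+b(x),\qquad z(x)\in[0,1],\quad b(x)\ge0 .
$$
This holds first for almost all $x$, and then for all $x$ by
continuity.

Let $x_j\to x$, put $t_j=z_j(\theta_j+\sqrt\delta\,x_j)$, and let $t_0$
be a limit point of $t_j$. In the direction $\theta_j+\sqrt\delta\,x_j$
the body contains a point at distance $1$ from the axis at level $t_j$,
and a point at distance $r$ at level $t$. It contains the segment
joining them, which in the limit gives
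$$
g\bigl(x,\,t_0+\lambda(t-t_0)\bigr)\le\lambda\,g(x,t),
\qquad 0<\lambda,t<1 .
$$
Letting $\lambda\to0$ we find $b(x)=0$ and $t_0=z(x)$. Thus $g=|t-z|$,
and the equators converge as stated. Letting $t\to0$ and $t\to1$ in
$g_{xx}\ge-1$ gives $-1\le z''\le1$.

By (\ref{slope}) and bounded convergence,
\begin{equation}\label{J3}
J_3\to-\kappa\,\E\int_0^1\operatorname{sgn}(t-z)\,dt=\kappa\,\E[2z-1].
\end{equation}

(c) \emph{The perimeter.} For fixed $t\in(0,1)$ put
$f_j(t)=(1-H(\theta_j,t))/\delta$. Then $f_j\ge0$,
$\E f_j(t)=(2\pi-\ell(t))/(2\pi\delta)$, and
$$
f_j(t)=\min_{|y|\le\pi/\sqrt\delta}
\frac{g_j(y,t)+\delta^{-1}(1-\cos(\sqrt\delta\,y))}{1+\delta g_j(y,t)} .
$$
The denominator tends to $1$ uniformly and the numerator is at least
$2y^2/\pi^2$, so the minimum points stay bounded. Hence almost surely
$f_j(t)\to f(0,t)$, where
$$
f(x,t)=\min_y\bigl(g(y,t)+\tfrac12(x-y)^2\bigr).
$$
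By Fatou's lemma, $\liminf J_1\ge\int_0^1\E f(0,t)\,dt$.

Fix $t$ and omit it from the notation. The function $g$ is bounded and
Lipschitz, with deterministic bounds, and $g''\ge-1$. We claim that
\begin{equation}\label{identity}
\int_{-N}^Nf\,dx=\int_{-N}^N\bigl(g-\tfrac12g'^2\bigr)dx+O(1),
\end{equation}
where the error depends only on these bounds. If $g$ is smooth and
$g''>-1$, the substitution $x=y+g'(y)$ gives
$$
f\,dx=\bigl(g+\tfrac12g'^2\bigr)(1+g'')\,dy
=\bigl(g-\tfrac12g'^2\bigr)dy+d\bigl(gg'+\tfrac16g'^3\bigr),
$$
and (\ref{identity}) follows. In general one mollifies $g$, multiplies
it by a constant slightly less than $1$, and passes to the limit.

By (\ref{identity}) and stationarity,
$\E f(0,t)=\E[\,|t-z|-\frac12z'^2]$. Integration in $t$ gives
$$
\liminf J_1\ge\E\bigl[z^2-z+\tfrac12-\tfrac12z'^2\bigr].
$$
It remains to add (\ref{J3}) and to use $J_2\ge0$.
\end{proof}

We now construct bodies with a prescribed wave as equator. Let $\zeta$
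be the wave with parameters $(c,A)$, where $0\le A/2\le c\le1-A/2$.
Take the largest $\lambda\le1-\delta$ for which $z(x)=\zeta(\lambda x)$
has period $2\pi/\sqrt\delta$; then $\lambda\to1$. In polar coordinates
$(s,\theta)$ put
$$
N_\pm(s,\theta)=s\,\bigl(1\mp\delta z(\theta/\sqrt\delta)\bigr).
$$
These positively homogeneous functions on the plane are convex, since
$1\mp\delta z\mp z''\ge1-\delta-\lambda^2\ge0$. Let $B$ be the
intersection of a slab with two convex cones:
$$
B=\{(x',ht):\ 0\le t\le1,\ \ N_+(x')\le1-\delta t,\ \ N_-(x')\le1+\delta t\}.
$$
With $x=\theta/\sqrt\delta$, its sections are given by
$1/r=1+\delta g$, where
$$
g=\frac{t-z}{1-\delta t}\quad\text{for }t\ge z,\qquad
g=\frac{z-t}{1+\delta t}\quad\text{for }t\le z .
$$
Hence $B\in\K(h)$, with equator $z(\theta/\sqrt\delta)$. Moreover,
$$
d\ell=\bigl(1-\delta|t-z|+\tfrac12\delta z'^2+O(\delta^2)\bigr)d\theta,\qquad
\frac{n_3}{|n'|}=\frac{\operatorname{sgn}(t-z)}a+O(\delta).
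$$
In particular $1-a^5G=O(\delta^2)$, so that $J_2\to0$, and
\begin{equation}\label{upper}
J(B)\to\tfrac12-\kappa+F(c,A).
\end{equation}
For $A=0$ this is a body of revolution. We arrive at the solution.

\begin{theorem}\label{thin}
In the limit (\ref{regime}), with $\Lambda$ given by (\ref{table}),
$$
\mathrm R(V,h)=R_0-2\pi m_1V\left(\frac h{a^5}
+\frac{h^2}{a^6}\Bigl(\kappa-\frac12+\Lambda(\kappa)\Bigr)+o(h^2)\right).
$$
For $\mathrm R^{\rm flat}$ and for $\mathrm R^{\rm rev}$ the same
formula holds with $(\frac12-\kappa)_+^2$ in place of
$\Lambda(\kappa)$. In particular, if $\kappa<2/3$, then eventually no
minimizer has a flat equator.

Let $z_h$ be an equator of a body in $\K(h)$ with resistance
$\mathrm R(V,h)+o(Vh^2)$. Then for any $L,\eta>0$,
$$
\inf_{s\in\mathbb R}\ \sup_{|x|\le L}
\bigl|z_h(\theta+\sqrt\delta\,x)-z_\kappa(x+s)\bigr|<\eta
$$
for all $\theta\in[0,2\pi]$ outside a set whose measure tends to zero.
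\end{theorem}

\begin{proof}
By (\ref{upper}) and lemmas \ref{llower} and \ref{lcontrol}, the
infimum of $J$ over $\K(h)$ tends to $\frac12-\kappa-\Lambda(\kappa)$.
If the equators in lemma~\ref{llower} are constant, so is their limit.
Together with (\ref{upper}) for $A=0$, this shows that the infimum of
$J$ over either of the two smaller classes tends to
$\frac12-\kappa-(\frac12-\kappa)_+^2$. The first part now follows from
(\ref{expansion}) and (\ref{gap}).

For the bodies in the second part, $J\to\frac12-\kappa-\Lambda(\kappa)$.
Every sequence of them has a subsequence as in lemma~\ref{llower}. Its
limit gives equality in lemma~\ref{lcontrol}, and is therefore almost
surely a translate of $z_\kappa$. Since the angles $\theta_j$ are
uniformly distributed, the measure of the exceptional set tends to
zero along this subsequence, and hence along the whole sequence.
\end{proof}

Thus the optimal body is, in the limit, a coin whose edge is bevelled
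with slope $a$. There are three types.

1) $\kappa\ge2/3$. The equator lies on the rear face, and the limiting
shape is a truncated cone.

2) $3/16\le\kappa<2/3$. The equator is a wave whose troughs touch the
rear face. Its height is $\frac{30}{23}(\frac23-\kappa)\,h$.

3) $0\le\kappa<3/16$. The wave touches neither face. Its height is
$\frac58h$ for all these $\kappa$, and its centre is at height
$(\frac12-\kappa)\,h$.

In cases 2) and 3) the wavelength is $4\sqrt{A_\kappa h/a}$.

\section{The Case of Long Bodies}
\label{sec:4}

Fix $V_0>0$ and let $0<V\le V_0$. The function
$p_\pm(s)\sqrt{1+s^2}/V$ lies between two positive constants and tends
to $m_1$ as $s\to\infty$, uniformly in $V$. Therefore
\begin{equation}\label{limit}
\frac{h\,p_\pm(hs_h)}{m_1V}\to\frac1s
\qquad\text{as } h\to\infty,\ \ s_h\to s\in[0,\infty),
\end{equation}
with $1/0=\infty$, and the left hand side is at most $C/s_h$. So the
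limiting functional is $\int|\nabla u|^{-1}$. At zero temperature the
same rescaling leads to $\int|\nabla u|^{-2}$; see \cite{LWZ}.

Consider the body
\begin{equation}\label{saddle}
B^*=\Bigl\{x:\ \frac{2h}\pi\arcsin|x_1|\le x_3\le\frac{2h}\pi\arccos|x_2|\Bigr\}.
\end{equation}
It is convex. Its shadow is $D$, since $\arcsin|x_1|\le\arccos|x_2|$ if
and only if $x_1^2+x_2^2\le1$. Its equator consists of four arcs of
helices, and both its front and its rear have the full height $h$. By
(\ref{R}) and (\ref{limit}),
\begin{equation}\label{83}
\frac{h\,R(B^*)}{m_1V}\to2\cdot\frac\pi2\int_D\sqrt{1-x_2^2}\,dx=\frac{8\pi}3 .
\end{equation}

To compare $B^*$ with all bodies having a flat equator, we need a lower
bound for $\int|\nabla u|^{-1}$ over all concave functions. It will
follow from an upper bound for a weighted length of their level curves.
In this section $(r,\varphi)$ are polar coordinates in $D$, and
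$$
w=1-r^2,\qquad \nu(y)=\min\bigl\{y,\ \tfrac12y+\tfrac2{25},\ \tfrac38\bigr\}.
$$

\begin{lemma}\label{lcurve}
For every convex set $K\subset D$ with non-empty interior,
$$
\int_{\partial K}w^2\,d\ell\le2\pi\,\nu(y),\qquad\text{where}\quad
y=\frac2\pi\int_{D\setminus K}w\,dx .
$$
\end{lemma}

\begin{proof}
Let $(\mu,\gamma)$ be one of the pairs $(1,0)$, $(\frac12,\frac2{25})$,
$(0,\frac38)$.

(a) \emph{Segments.} Consider the segment $\{(H,\xi):0\le\xi\le s\}$,
where $H,s>0$ and $H^2+s^2\le1$. It subtends the angle
$\psi=\arctan(s/H)$ at the origin. We first show that on this segment
\begin{equation}\label{segment}
X:=\int w^2\,d\ell-\mu\int w^2\,d\varphi\le\gamma\psi .
\end{equation}
The mean values of $r^2$ and of $w^2$ with respect to $\xi$ are
$$
q^2:=H^2+\tfrac13s^2,\qquad M:=(1-q^2)^2+\tfrac4{45}s^4 .
$$
Since $s^2\le3q^2$ and $s^2\le\frac32(1-q^2)$,
\begin{equation}\label{M}
M\le1-2q^2+\tfrac95q^4,\qquad M\le\tfrac65(1-q^2)^2 .
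\end{equation}
Both $w^2$ and $d\varphi/d\xi=H/r^2$ decrease in $\xi$. By Chebyshev's
integral inequality $\int w^2d\varphi\ge M\psi$, so
\begin{equation}\label{cheb}
X/\psi\le M\,(s/\psi-\mu).
\end{equation}
The Taylor coefficients of $\psi^2/\sin^2\psi$ are non-negative, whence
$$
\Bigl(\frac{q\psi}s\Bigr)^2=\frac{\psi^2}{\sin^2\psi}-\frac{2\psi^2}3
\ge T(\psi^2),\qquad T(t):=1-\frac t3+\frac{t^2}{15}+\frac{2t^3}{189}.
$$
The polynomial $T$ is convex for $t\ge0$, with $T(7/4)>0.6775$ and
$T'(7/4)=-1/360$. Hence $T>0.675$ on $[0,\pi^2/4]$. On $[0,\pi^2/16]$
it decreases, and $T(\pi^2/16)>0.8222$. Thus
\begin{equation}\label{spsi}
s/\psi\le q/\sqrt{0.675}\quad\text{always},\qquad
s/\psi\le1.103\,q\quad\text{if }\psi\le\pi/4 .
\end{equation}

Let $\mu=1$. Then (\ref{segment}) follows from (\ref{cheb}), because
$s\le\sin\psi\le\psi$.

Let $\mu=0$. The function $q-2q^3+\frac95q^5$ is increasing, and
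$q(1-q^2)^2$ is decreasing for $1/3\le q^2\le1$. Using the first bound
in (\ref{M}) for $q^2\le1/3$ and the second one for $q^2\ge1/3$, we get
$qM\le8/(15\sqrt3)$. Hence $X/\psi\le8/(15\sqrt{2.025})<3/8$.

Let $\mu=\frac12$ and $\psi\le\pi/4$. Put
$\chi(q)=(1-q^2)^2(1.103\,q-\frac12)$. On $[0,1]$ this function
increases up to the positive root $q=0.6638\ldots$ of
$5.515\,q^2-2q-1.103=0$, and then decreases. One finds
$\max\chi<0.073$ and $\chi(3/4)<0.063$. Since $s\le H$, we have
$s^2\le\frac34q^2$ and $M\le(1-q^2)^2+q^4/20$. For $q\le3/4$ this is
at most $1.09\,(1-q^2)^2$. For $q\ge3/4$ we use the second bound in
(\ref{M}). By (\ref{cheb}) and (\ref{spsi}),
$$
X/\psi\le\max\{1.09\cdot0.073,\ 1.2\cdot0.063\}<\tfrac2{25}.
$$

Let $\mu=\frac12$ and $\psi\ge\pi/4$. The integrand in
$X=\int_0^sw^2\,(1-H/(2r^2))\,d\xi$ can change sign only from negative
to positive. Hence $X\le\max\{0,X_1(H)\}$, where
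$$
X_1(H)=\frac8{15}(1-H^2)^{5/2}
-\frac12\int_0^{\arccos H}\Bigl(1-\frac{H^2}{\cos^2\varphi}\Bigr)^2d\varphi
$$
is the value of $X$ at $s=\sqrt{1-H^2}$. One has
$X_1'(H)=\frac83(1-H^2)^{3/2}(\frac12-H)$, so
$$
X\le X_1(\tfrac12)=\frac{27\sqrt3}{80}-\frac\pi6<0.061<\frac2{25}\cdot\frac\pi4 .
$$
This proves (\ref{segment}). Dividing it by $\psi$ and letting $s\to0$,
we also get
\begin{equation}\label{circle}
rw^2\le\mu w^2+\gamma\qquad\text{for }0\le r\le1 .
\end{equation}

(b) \emph{Convex curves.} We may take $K$ closed. Let $x_0$ be its
point nearest to the origin. Then $|x-x_0|\le|x|$ for $x\in K$.
Replacing $K$ by $K-x_0$ therefore keeps it in $D$, does not decrease
$\int_{\partial K}w^2d\ell$, and does not increase $y$. So we may
assume that $0\in K$ and, by approximation, that $K$ is a polygon with
$0$ in its interior. Integration in $r$ gives
$2\pi y=\int_{\partial K}w^2d\varphi$. Thus we have to prove
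\begin{equation}\label{closed}
\int_{\partial K}\bigl(w^2\,d\ell-(\mu w^2+\gamma)\,d\varphi\bigr)\le0,
\end{equation}
where $d\ell$ and $d\varphi$ are regarded as positive measures.

Cut $\partial K$ at the local extrema of $r$. Traverse one of the
pieces so that $r$ increases, from $r_0$ to $r_1$. Let
$\alpha\in[0,\pi/2)$ be the angle between the radius and the outer
normal. A local minimum of $r$ cannot be a vertex, so $\alpha=0$ at the
start. The quantity $r\cos\alpha$ is constant on each side and, by
convexity, increases at each vertex of the piece. Hence
$\alpha\le\arccos(r_0/r)$. The contribution of the piece to
(\ref{closed}) is
$$
\int_{r_0}^{r_1}\frac{rw^2-(\mu w^2+\gamma)\cos\alpha}{r\sin\alpha}\,dr .
$$
By (\ref{circle}) the integrand is non-decreasing in $\alpha$. So the
integral is at most its value for $\alpha=\arccos(r_0/r)$. That value
corresponds to a segment as in (a), with $H=r_0$, and is non-positive
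by (\ref{segment}).
\end{proof}

The next step is a weighted form of the estimate of swept area used by
Michor and Mumford \cite{MM} for the $L^2$ metric on plane curves.

\begin{lemma}\label{lconcave}
Let $u$ be concave in the open unit disc, with values in an interval of
length $l$. Then $\int_D|\nabla u|^{-1}dx\ge0.6722\,\pi/l$.
\end{lemma}

\begin{proof}
We may assume that $0\le u\le1$ and that $\nabla u\ne0$ almost
everywhere. The level sets of $u$ then have zero area, and
$y(t)=\frac2\pi\int_{\{u\le t\}}w\,dx$ is continuous. Therefore $y(u)$
is uniformly distributed on $[0,1]$ under the probability measure
$\frac2\pi w\,dx$. Put $Q=w/\sqrt{\nu(y(u))}$. Then
$$
\int_DQ\,dx=\frac\pi2\,I,\qquad
I=\int_0^1\frac{dy}{\sqrt{\nu(y)}}
=\frac{191}{100}\sqrt{\frac83}-\frac45>2.319 .
$$
By the coarea formula and lemma~\ref{lcurve}, applied to $K=\{u>t\}$,
$$
\int_DQ^2|\nabla u|\,dx
=\int_{\inf u}^{\sup u}\frac1{\nu(y(t))}\int_{\{u=t\}}w^2\,d\ell\,dt\le2\pi .
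$$
The Cauchy--Schwarz inequality gives
$\int_D|\nabla u|^{-1}dx\ge\pi I^2/8>0.6722\,\pi$.
\end{proof}

\begin{theorem}\label{long}
As $h\to\infty$, uniformly in $0<V\le V_0$,
\begin{gather*}
2\pi-o(1)\le\frac{h\,\mathrm R(V,h)}{m_1V}\le\frac{8\pi}3+o(1),\\
\frac{h\,\mathrm R^{\rm flat}(V,h)}{m_1V}\ge2.6888\,\pi-o(1),\qquad
\frac{h\,\mathrm R^{\rm rev}(V,h)}{m_1V}\to\frac{32\pi}9 .
\end{gather*}
In particular, $\mathrm R\le(\frac34+o(1))\,\mathrm R^{\rm rev}$. For
all sufficiently large $h$, every equator $z$ of every minimizer
satisfies $\sup z-\inf z>1/125$.
\end{theorem}

\begin{proof}
The upper bound is (\ref{83}). Take any sequence of bodies in $\K(h)$,
with $h\to\infty$ and $V\le V_0$. Along a subsequence, $u_\pm/h$
converge in the open disc to a concave function $U_+$ and a convex
function $U_-$, and the gradients converge almost everywhere. By
(\ref{limit}) and Fatou's lemma,
$$
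\liminf\frac{h\,R(B)}{m_1V}\ge S:=
\int_D\bigl(|\nabla U_+|^{-1}+|\nabla U_-|^{-1}\bigr)dx .
$$
By (\ref{coarea}), $\int_D(|\nabla U_+|+|\nabla U_-|)\,dx\le2\pi$. The
Cauchy--Schwarz inequality gives $S\ge2\pi$.

Suppose that the bodies have equators with values in intervals of
length at most $\omega$. We may assume that these intervals converge to
$[t_1,t_2]$. By convexity $t_1\le U_+\le1$ and $0\le U_-\le t_2$, so
lemma~\ref{lconcave} gives
$$
S\ge0.6722\,\pi\Bigl(\frac1{1-t_1}+\frac1{t_2}\Bigr)
\ge\frac{2.6888\,\pi}{1+\omega}.
$$
For $\omega=0$ this is the bound on $\mathrm R^{\rm flat}$. For
$\omega=1/125$ the right hand side still exceeds $8\pi/3$, so such
bodies cannot be minimizers for large $h$.

Finally, for a radial function $U$ of oscillation $l$,
$$
\int_D\frac{dx}{|\nabla U|}=2\pi\int_0^1\frac{r\,dr}{|U'|}
\ge\frac{2\pi}l\Bigl(\int_0^1\sqrt r\,dr\Bigr)^2=\frac{8\pi}{9l}.
$$
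Hence $S\ge32\pi/9$ for bodies of revolution. By dominated convergence
this value is reached for $u_\pm=\frac h2\pm\frac h2(1-r^{3/2})$.
\end{proof}

\section{Gaussian Distribution of Velocities}
\label{sec:5}

For an ideal gas, $\sigma(s)=(2\pi)^{-3/2}e^{-s^2/2}$. Then $m_0=1$,
$m_1=\sqrt{2/\pi}$, and
$$
\hat\kappa=a^3\sqrt{\pi/8}\;V/h\approx1.290\,V/h .
$$
Near the origin of the $V$-$h$ plane the three types are separated by
the rays $h\approx1.93\,V$ and $h\approx6.88\,V$. Among bodies of
revolution a rear part of height comparable to $h$ appears only for
$\kappa<1/2$, that is, above the ray $h\approx2.58\,V$. With a free
equator it appears earlier, as a row of notches in the edge of the rear
face. For the third type the wavelength corresponds to about
$2.24/\sqrt h$ waves around the body.

For long bodies, the resistance of (\ref{saddle}) is asymptotically
$\frac83\sqrt{2\pi}\,V/h\approx6.68\,V/h$. That of the best body of
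revolution is $\frac{32}9\sqrt{2\pi}\,V/h\approx8.91\,V/h$.

\section{Conclusions and Final Comments}

At positive temperature the front and the rear of a three-dimensional
body cannot in general be optimized separately, and the curve between
them is one of the unknowns of the problem. For thin, slow bodies this
curve solves a problem of optimal control in which convexity of the
front and of the rear supply the two bounds on the control.

Our results concern the two limiting regimes. We have not proved that
the equator is exactly flat for the first type, nor that it is non-flat
for intermediate lengths. For long bodies the optimal constant is only
located between $2\pi$ and $8\pi/3$. We do not claim that
(\ref{saddle}) is asymptotically optimal, and the number $1/125$ is
probably far from sharp. It would be interesting to know whether a
minimizer can ever have a flat equator strictly between its top and
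its bottom.

\end{document}
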